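# The Sard Theorem for Essentially Smooth Lipschitz Maps in Hilbert Space: the Hilbert–Schmidt Threshold

Claude

*Autonomous unpublished manuscript*

The Clarke critical values of an essentially smooth Lipschitz map from $\mathbb{R}^n$ to $\mathbb{R}^n$ are known to form a null set. We determine how far this result extends to maps $F=I+TG$ on an infinite dimensional separable Hilbert space, where $T$ is a fixed bounded linear operator and $G$ is locally Lipschitz. Here $F$ is essentially smooth if its Clarke subdifferential is a singleton outside a Haar null set. For every $T$ that is not Hilbert–Schmidt, we construct a Lipschitz map $G$, of class $C^1$ outside a closed Aronszajn null set, such that every point outside an Aronszajn null set is a Clarke critical value of $F$. This is sharp: if $T$ is Hilbert–Schmidt, the critical values of every essentially smooth $F$ form a Haar null set. For Baire category the threshold is different. The critical values are meager for all essentially smooth $F$ if and only if $T$ is compact.

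Keywords: Sard theorem, essentially smooth Lipschitz map, Haar null set, Hilbert–Schmidt operator, nonsmooth equation.

2020 Mathematics Subject Classification: 49J52, 46G05, 28C20, 58K05.

## 1. Introduction

By the Sard theorem [18], almost every point of $\mathbb{R}^n$ is a regular value of a given $C^1$-map from $\mathbb{R}^n$ to itself. The statement is false for the Clarke critical values of a general Lipschitz map. Ha [7] proved that it is true for *essentially smooth* Lipschitz maps, those whose Clarke subdifferential is a singleton almost everywhere. In [8], following Barbet, Dambrine, Daniilidis and Rifford [1], she treated continuous selections of finitely many such maps and applied the results to nonsmooth equations.

Essential smoothness is not a finite dimensional concept. Borwein and Moors [3] developed it in separable Banach spaces, with the Haar null sets of Christensen [4] in place of Lebesgue null sets. The Sard theorem also has an infinite dimensional version. Although it fails for general smooth maps [10], Smale [20] showed that the critical values of a $C^1$ Fredholm map of index zero are meager. One may therefore ask whether essential smoothness can still replace the $C^1$ assumption in infinite dimensions.

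We study this question for the standard source of maps of index zero. Let $H$ be an infinite dimensional separable real Hilbert space, $T$ a bounded linear operator on $H$, and $\Omega\subset H$ an open set. Put
$$\mathcal F_T(\Omega):=\{I+TG \ : \ G:\Omega\to H \text{ is locally Lipschitz}\}.$$
If $T$ is compact, the critical values of a $C^1$-map in this class are both meager and Haar null (see [20] and Remark 2.6). For essentially smooth maps the two conclusions have different thresholds.

**Theorem 1.1.** *Let $T$ be a bounded linear operator on $H$.*

(i) *If $T$ is not Hilbert–Schmidt, there is a Lipschitz map $G:H\to H$, of class $C^1$ outside a closed Aronszajn null set, such that the Clarke regular values of $I+TG$ form an Aronszajn null set.*

(ii) *If $T$ is Hilbert–Schmidt, the Clarke critical values of every essentially smooth $F\in\mathcal F_T(\Omega)$ form a Haar null set.*

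(iii) *If $T$ is not compact, there is a Lipschitz map $G:H\to H$ with relatively compact range, of class $C^\infty$ outside a closed Aronszajn null set, such that every $y\in H$ is a Clarke critical value of $I+TG$ and has uncountably many preimages.*

(iv) *If $T$ is compact, the Clarke critical values of every essentially smooth $F\in\mathcal F_T(\Omega)$ form a meager set.*

Assertion (i) is the main result. For every nondegenerate Gaussian measure, the map in (i) is $C^1$ near almost every point, and yet almost every value is critical. This happens even for operators $T$ that belong to all Schatten classes of exponent $p>2$, although by (iv) the regular values are then residual.

Let us indicate the closest earlier work. Lipschitz isomorphisms of infinite dimensional spaces need not preserve null sets, see Matoušková [14]. Lindenstrauss, Matoušková and Preiss [12] constructed one that carries the complement of a Haar null set onto a Haar null set. The proof of (i) rests on an example of this kind (Proposition 3.3) in which both sets are Aronszajn null and the map is a $C^1$-diffeomorphism in $\mathcal F_T(H)$, for any prescribed $T$ that is not Hilbert–Schmidt. Its mechanism comes from Kakutani's theorem on product measures [9] and is akin to Katok's example [15]. We add quadratic phases, which imitate independent random variables simultaneously on all lines transversal to a fixed hyperplane.

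On the positive side, the role of Hilbert–Schmidt derivatives in transformations of Gaussian measures goes back to Ramer [17] and Kusuoka [11]. See [23] for this theory and for Sard theorems on Wiener space, and [19] for a Haar null transversality theorem for Lipschitz maps with infinite dimensional parameters. Assertion (ii) is an adaptation of the Ramer–Kusuoka method, and we include a proof to show that (i) is sharp. Assertion (iv) does not follow from Smale's reduction to finite dimensional slices, because in our example the nonsmooth set has positive measure on the curves $\Phi^{-1}(\ell)$ for all lines $\ell$ of a given direction, where $\Phi$ is the diffeomorphism just mentioned. We use generically perturbed slices instead, an idea taken from the $\Gamma$-null sets of Lindenstrauss and Preiss [13]. We know of no earlier infinite dimensional version of the theorem of [7, 8].

Section 2 collects definitions and auxiliary facts. The counterexamples are constructed in Section 3, and assertions (ii) and (iv) are proved in Section 4. Section 5 deals with continuous selections and nonsmooth equations.

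## 2. Preliminaries

**Notations.** We write $\mathbb B$ for the closed unit ball of $H$, $\mathbb B(x,r)$ for a closed ball, and $\operatorname{mes}$ for Lebesgue measure on a finite dimensional affine space. The classes $C^r$ are meant in the Fréchet sense. The weak operator topology is abbreviated WOT. Closed balls of operators are compact and metrizable in it.

If $\rho:H\to H$ and $\operatorname{Lip}\rho<1$, then $I+\rho$ is a bijection whose inverse has Lipschitz constant at most $(1-\operatorname{Lip}\rho)^{-1}$. It is a $C^r$-diffeomorphism when $\rho$ is $C^r$. The class $\mathcal F_T(H)$ is stable under composition, since
$$(I+TG_1)\circ(I+TG_2)=I+T\big(G_2+G_1\circ(I+TG_2)\big).\tag{1}$$

**Definition 2.1.** Let $N\subset H$.

(i) $N$ is *Haar null* if there are a universally measurable set $N'\supset N$ and a Borel probability measure $\mu$ such that $\mu(N'-a)=0$ for all $a\in H$.

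(ii) $N$ is *Aronszajn null* if, for every sequence $(v_k)$ of nonzero vectors with dense linear span, $N$ is covered by Borel sets $N_k$ such that $N_k$ is null on every line parallel to $v_k$.

(iii) Given a unit vector $e$, we say that $N$ is *$e$-null* if it is contained in a Borel set that is null on every line not orthogonal to $e$. □

An $e$-null set is Aronszajn null, since some $v_k$ is not orthogonal to $e$. A Borel set is Aronszajn null if and only if it is null for every nondegenerate Gaussian measure [5]. In particular, Aronszajn null sets are Haar null. Countable unions of Haar null sets are Haar null [4]. We shall also use that continuous images of Borel sets are analytic, hence universally measurable.

**Lemma 2.2.** *If $N$ is Haar null and $\nu$ is a finite Borel measure on $H$, then $\nu(N-w)=0$ for a dense set of vectors $w$.*

**Proof.** Take $N'$ and $\mu$ as in Definition 2.1 (i). For each $a$, the Fubini theorem gives $\nu(N'-a-w)=0$ for $\mu$-a.e. $w$. Given a nonempty open set $O$, it suffices to choose $a$ with $\mu(O-a)>0$. □

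A locally Lipschitz map $F:\Omega\to H$ is Gâteaux differentiable on a Borel set $D_F$ whose complement in $\Omega$ is Aronszajn null [2, Chapter 6]. This allows one to define the Clarke subdifferential as in $\mathbb{R}^n$, cf. [22].

**Definition 2.3.** For small $\delta>0$, let $\partial_\delta F(x)$ be the WOT-closed convex hull of $\{F'(u):u\in D_F,\ \|u-x\|<\delta\}$, and let
$$\partial F(x):=\bigcap_{\delta>0}\partial_\delta F(x).$$

(i) $F$ is *smooth* at $x$ if $\partial F(x)$ is a singleton. It is *essentially smooth* if it is smooth outside a Haar null set.

(ii) The set $\operatorname{Cri}_CF$ of *Clarke critical points* consists of those $x$ for which $\partial F(x)$ contains a noninvertible operator. The points of $F(\operatorname{Cri}_CF)$ are the *Clarke critical values*. All other points of $H$ are *Clarke regular values*.

(iii) The set of *degenerate points* is
$$\operatorname{Deg}F:=\Big\{x\in\Omega \ :\ \liminf_{u\to x}\frac{\|F(u)-F(x)\|}{\|u-x\|}=0\Big\}.\qquad\square$$

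If $F$ is $C^1$ near $x$, it is smooth at $x$. When $\Omega=H$, the complement of $\operatorname{Deg}F$ is the union of the closed sets
$$E_k:=\{x \ :\ \|F(u)-F(x)\|\ge \|u-x\|/k \ \text{ whenever } \|u-x\|<1/k\},\tag{2}$$
so $\operatorname{Deg}F$ is a Borel set.

We need the mean value property. If $F$ is Lipschitz on the open ball of center $x$ and radius $\delta$, then for $u,u'$ in this ball
$$F(u')-F(u)\in\partial_\delta F(x)(u'-u).\tag{3}$$
Indeed, by Lemma 2.2 there are arbitrarily small $w$ such that almost every point of $[u+w,u'+w]$ belongs to $D_F$. Integration along this segment shows that $F(u'+w)-F(u+w)$ lies in the right-hand side of (3), which is convex and weakly compact. Now let $w\to0$.

**Lemma 2.4.** *Let $T$ be compact and $F\in\mathcal F_T(\Omega)$.*

(a) *The set $\operatorname{Cri}_CF$ is closed in $\Omega$.*

(b) *If $x\notin\operatorname{Cri}_CF$, there is $c>0$ such that $\|F(u')-F(u)\|\ge c\|u'-u\|$ for all $u,u'$ near $x$.*

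(c) *If $x\in\operatorname{Cri}_CF$ and $F$ is smooth at $x$, then $x\in\operatorname{Deg}F$.*

**Proof.** Let $F=I+TG$, with $G$ being $L$-Lipschitz near $x$. The set $K:=L\,T(\mathbb B)$ is convex and compact. For small $\delta$,
$$(A-I)\mathbb B\subset K\qquad\text{for all }A\in\partial_\delta F(x),\tag{4}$$
because this holds for the derivatives $F'(u)$ and is preserved by convex combinations and WOT limits. By the Fredholm alternative, such an $A$ is invertible if and only if it is injective.

Suppose that $\delta_k\to0$, $A_k\in\partial_{\delta_k}F(x)$, $\|v_k\|=1$ and $A_kv_k\to0$. By (4), we may pass to a subsequence along which $v_k\to v$ in norm and $A_k\to A$ in WOT. Then $A\in\partial F(x)$, $\|v\|=1$ and $Av=0$. Thus $x\in\operatorname{Cri}_CF$.

This observation gives (a), since $\partial F(u)\subset\partial_\delta F(x)$ for $\|u-x\|<\delta$. Together with (3), it gives (b).

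For (c), let $\partial F(x)=\{A\}$ and $Av=0$ with $\|v\|=1$. By (3), $(F(x+tv)-F(x))/t=A_tv$ with $A_t\in\partial_{2t}F(x)$. As $t\downarrow0$, we have $A_t\to A$ in WOT, so $A_tv\to0$ weakly. By (4) the convergence is in norm. □

The next lemma combines the Lyapunov–Schmidt reduction with two finite dimensional facts. A Lipschitz map from $\mathbb{R}^n$ to $\mathbb{R}^n$ sends null sets to null sets. It also sends to a null set the set of points where its derivative is singular or does not exist, see [16, Lemma 2] or [8, Theorem 2.9 (i)].

**Lemma 2.5.** *Let $V\ne\{0\}$ be a finite dimensional subspace of $H$, $P$ the orthogonal projection onto $V$, and $Q:=I-P$. Let $F:H\to H$ be a Lipschitz map with $\operatorname{Lip}(Q(F-I))<1$. Then $F=\Psi\circ\Phi$, where $\Phi:=I+Q(F-I)$ is a bi-Lipschitz bijection and $\Psi$ is a Lipschitz map sending each coset of $V$ into itself. Moreover, $F(\operatorname{Deg}F)$ is null on every coset of $V$.*

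**Proof.** Put $\Psi:=F\circ\Phi^{-1}$. From $Q\Phi=QF$ we get $Q\Psi=Q$, which is the first assertion. Since $\Phi$ is bi-Lipschitz, $F(\operatorname{Deg}F)=\Psi(\operatorname{Deg}\Psi)$.

Let $z\in\operatorname{Deg}\Psi$, and take nonzero $h_k\to0$ with $\Psi(z+h_k)-\Psi(z)=o(\|h_k\|)$. Applying $Q$ gives $Qh_k=o(\|h_k\|)$. Hence $\Psi(z+Ph_k)-\Psi(z)=o(\|Ph_k\|)$. So the restriction of $\Psi$ to $z+V$ has no invertible derivative at $z$, and the second fact above applies. □

**Remark 2.6.** Let $F=I+TG\in\mathcal F_T(\Omega)$. We can cover $\Omega$ by countably many closed balls $B$ such that $G$ is Lipschitz on the concentric ball of double radius. Composing $G$ with the metric projection onto the larger ball gives a bounded Lipschitz map on $H$ that agrees with $G$ near $B$. We refer to this as *localization*.

If $T$ is compact, then $\|QT\|$ can be made arbitrarily small, so Lemma 2.5 applies to each localized map. Therefore $F(\operatorname{Deg}F)$ is Haar null. By Lemma 2.4 (c), the critical values of every $C^1$-map in $\mathcal F_T(\Omega)$ are then Haar null. □

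## 3. Failure of the Sard theorem beyond Hilbert–Schmidt operators

This section proves assertions (i) and (iii) of Theorem 1.1. The first is contained in the following statement.

**Theorem 3.1.** *Assume that $T$ is not Hilbert–Schmidt. Then there are a unit vector $e$, a closed $e$-null set $Z$ and a Lipschitz map $G:H\to H$, of class $C^1$ on $H\setminus Z$, such that $F=I+TG$ has the following properties.*

(a) *Every $x\in Z$ is a Clarke critical point of $F$, and $F$ is injective on no neighborhood of $x$.*

(b) *The set $H\setminus F(Z)$ is $e$-null.*

The proof uses two auxiliary results. The first shows that (a) can be arranged without changing a map on $Z$. Fix a $C^\infty$ function $\chi:\mathbb{R}\to[0,1]$ equal to $1$ on $]-\infty,1/4]$ and to $0$ on $[1/2,\infty[$.

**Lemma 3.2.** *Let $T\neq0$ and let $Z$ be a nonempty closed set with empty interior. Let $G_1:H\to H$ be Lipschitz and of class $C^r$ on $H\setminus Z$, where $1\le r\le\infty$. Then there is a Lipschitz map $G$, of class $C^r$ on $H\setminus Z$ and equal to $G_1$ on $Z$, such that $F=I+TG$ satisfies* (a). *If $G_1$ has relatively compact range, so does $G$.*

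**Proof.** Take $f$ such that $e:=Tf$ is a unit vector. Let $(z_k)$ list a countable dense subset of $Z$, each point infinitely often. Choose inductively pairwise disjoint balls
$$B_k=\mathbb B(u_k,r_k)\subset\mathbb B(z_k,1/k)\setminus Z.$$
This is possible because $z_k$ lies outside the preceding balls and $Z$ is nowhere dense. The family $(B_k)$ is locally finite in $H\setminus Z$. Put
$$\psi(x):=-\sum_k\chi\big(\|x-u_k\|^2/r_k^2\big)\langle x-u_k,e\rangle,\qquad \Pi(x):=x+\psi(x)e.$$
The summands have disjoint supports, are bounded by $1$, and have gradients bounded by $1+2\sup|\chi'|$. Hence $\psi$ is bounded and Lipschitz. It vanishes on $Z$ and is $C^\infty$ outside $Z$. On $B_k$, the map $\Pi$ only shrinks the $e$-component of $x-u_k$. Thus $\Pi(B_k)\subset B_k$ and $\Pi(H\setminus Z)\subset H\setminus Z$.

The map $G:=\psi f+G_1\circ\Pi$ therefore has the required regularity and range, and it equals $G_1$ on $Z$. By (1), $F=(I+TG_1)\circ\Pi$. Near $u_k$, the map $\Pi$ is constant along lines parallel to $e$. So $F$ is not injective near $u_k$, and $F'(u_k)e=0$. Every $x\in Z$ is the limit of a subsequence of $(u_k)$. A WOT cluster point of the corresponding derivatives belongs to $\partial F(x)$ and annihilates $e$. □

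Next we choose coordinates. If $T$ is not Hilbert–Schmidt, there are an orthonormal sequence $(e_j)_{j\ge0}$, numbers $t_j>0$ and a bounded operator $R$ such that
$$TRe_j=t_je_j,\qquad\sum_jt_j^2=\infty.\tag{5}$$
For compact $T$ this follows from the singular value decomposition. A noncompact $T$ is bounded below on some closed infinite dimensional subspace, by the spectral theorem for $T^*T$. Taking $(e_j)$ in the image of this subspace, we get (5) with all $t_j=1$. We write $e:=e_0$ and $x_j:=\langle x,e_j\rangle$.

Every line not orthogonal to $e$ has a parametrization $\ell(s)=c+sv$ with $c_0=0$ and $v_0=1$. We call such an $\ell$ a *normalized line*.

**Proposition 3.3.** *Assume that $T$ is not Hilbert–Schmidt. There is a Lipschitz $C^1$-map $G_0:H\to H$ with relatively compact range such that $\Phi=I+TG_0$ is a bi-Lipschitz $C^1$-diffeomorphism of $H$ with the following properties.*

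(i) *There is a closed $e$-null set $Z$ such that, for every normalized line $\ell$ and every integer $m\ge1$,*
$$\operatorname{mes}\{s \ :\ |s|\ge m,\ \ell(s)\notin\Phi(Z)\}\le 768/m.\tag{6}$$

(ii) *There is an $e$-null Borel set $Z^*$ such that $H\setminus\Phi(Z^*)$ is $e$-null.*

**Proof.** *Step 1: the diffeomorphism.* By (5), we can split the positive integers into consecutive finite blocks $J_1,J_2,\dots$ such that, with
$$a_j:=\min\{t_j/k,\ 1/12\}\quad(j\in J_k),\qquad M_k:=\sum_{j\in J_k}a_j^2,$$
we have $M_k\ge k^3$ for all $k$. Let $q_k$ be a compactly supported $C^\infty$ function with $q_k(s)=s^2$ on $[-k,k]$. For $j\in J_k$, put $\lambda_j:=64|J_k|^2j$, and choose $\epsilon_j>0$ with
$$\epsilon_j\big(1+\lambda_j\sup|q_k'|\big)\le2^{-j}.$$
Define
$$\vartheta_j(x):=\frac{x_j}{\epsilon_j}+\lambda_jq_k(x_0),\qquad g_j(x):=\epsilon_j\sin\vartheta_j(x).$$
Then $|g_j|\le2^{-j}$ and $|g_j'(x)v|\le|v_j|+2^{-j}|v_0|$. Consequently,
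$$\Big(\sum_{j\ge1}|g_j'(x)v|^2\Big)^{1/2}\le2\|v\|.\tag{7}$$

The series $\sum_{j\geq1}(a_j/t_j)g_j(x)e_j$ converges uniformly and takes its values in a compact set. By (7), any finite sum of its terms from the blocks $J_k,J_{k+1},\dots$ has derivative of norm at most $2/k$. Hence
$$G_0(x):=R\sum_{j\ge1}\frac{a_j}{t_j}g_j(x)e_j$$
is a Lipschitz $C^1$-map with relatively compact range, and
$$\Phi(x)=x+\sum_{j\ge1}a_jg_j(x)e_j.$$
By (7) again, $\operatorname{Lip}(\Phi-I)\le1/6$, so $\Phi$ is a bi-Lipschitz $C^1$-diffeomorphism. Since $\Phi$ preserves the coordinate $x_0$,
$$\vartheta_j(\Phi(x))=\vartheta_j(x)+a_j\sin\vartheta_j(x).\tag{8}$$

*Step 2: almost orthogonality on lines.* We claim that, for every normalized line $\ell$, for $r\in\{1,2\}$ and for real numbers $b_j$ with $|b_j|\le a_j$,
$$\int_{-k}^k\Big|\sum_{j\in J_k}b_j\cos\big(r\vartheta_j(\ell(s))\big)\Big|^2ds\le3kM_k.\tag{9}$$
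We use van der Corput's lemma [21, Chapter VIII, §1.2]: if $\varphi$ is real and smooth with $|\varphi''|\ge\lambda>0$ on an interval, then the integral of $\exp(\mathrm i\varphi)$ over that interval has modulus at most $8\lambda^{-1/2}$.

On $[-k,k]$, the function $\vartheta_j(\ell(s))$ is $\lambda_js^2$ plus an affine function of $s$. For distinct $j,j'\in J_k$, the phase $\varphi=r(\vartheta_j-\vartheta_{j'})\circ\ell$ thus satisfies $|\varphi''|\ge64|J_k|^2$, whatever the line. The corresponding integral has modulus at most $1/|J_k|$. Replacing the cosines by complex exponentials and expanding the square, we bound the left-hand side of (9) by
$$2k\sum_{j\in J_k}b_j^2+\frac1{|J_k|}\Big(\sum_{j\in J_k}|b_j|\Big)^2\le(2k+1)M_k.$$
This proves (9).

*Step 3: the sets.* Put $X_k:=\sum_{j\in J_k}a_j\cos\vartheta_j$ and
$$Z:=\{x \ :\ X_k(x)\ge M_k/4\ \text{ for all integers }k>|x_0|\},$$
$$Z^*:=\{x \ :\ X_k(x)\ge M_k/4\ \text{ for all sufficiently large }k\}.$$
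The set $Z$ is closed, $Z^*$ is Borel, and $Z\subset Z^*$. By (9) and the Chebyshev inequality,
$$\operatorname{mes}\{s\in[-k,k] \ :\ X_k(\ell(s))\ge M_k/4\}\le48k/M_k\le48/k^2.$$
The Borel–Cantelli lemma shows that $Z^*$, and hence $Z$, is $e$-null.

*Step 4: their images.* Let $z=\Phi(x)$. Fix $j$ and write $\vartheta=\vartheta_j(x)$, $\tau=\vartheta_j(z)$ and $a=a_j$. By (8), $\vartheta=\tau-a\sin\vartheta$. The Taylor formula and the inequalities $|\sin\vartheta-\sin\tau|\le a\le1/12$ give
$$\begin{aligned}\cos\vartheta&\ge\cos\tau+a\sin\vartheta\sin\tau-\tfrac12a^2\\&\ge\cos\tau+a\sin^2\tau-\tfrac32a^2\\&\ge\cos\tau-\tfrac12a\cos2\tau+\tfrac38a.\end{aligned}$$
Multiplying by $a_j$ and summing over $J_k$, we obtain
$$X_k(x)\ge\tfrac38M_k+Y_k(z),\qquad Y_k:=X_k-\tfrac12\sum_{j\in J_k}a_j^2\cos2\vartheta_j.$$
Thus $X_k(x)<M_k/4$ implies $Y_k(z)<-M_k/8$. Applying (9) to the two sums in $Y_k$ gives $\int_{-k}^k|Y_k(\ell(s))|^2ds\le12kM_k$. Therefore
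$$\operatorname{mes}\{s\in[-k,k] \ :\ Y_k(\ell(s))<-M_k/8\}\le768k/M_k\le768/k^2.\tag{10}$$

If $|s|\ge m$ and $\ell(s)\notin\Phi(Z)$, then $s$ belongs to the set in (10) for some $k>m$. Since $\sum_{k>m}k^{-2}\le1/m$, this gives (6). If $\ell(s)\notin\Phi(Z^*)$, then $s$ belongs to the set in (10) for infinitely many $k$. So (ii) follows from the Borel–Cantelli lemma. □

We can now prove Theorem 3.1. By (6), the set $\Phi(Z)$ nearly fills the slabs that are far from the origin. It remains to fold these slabs back.

**Proof of Theorem 3.1.** Take $\Phi$ and $Z$ from Proposition 3.3. Choose a $C^\infty$ function $\phi:\mathbb{R}\to\mathbb{R}$ with bounded derivative such that
$$\phi(s)=s-4^n\qquad\text{for }|s-4^n|\le n,\quad n=1,2,\dots$$
Such a function exists because the gap after the $n$th interval has length $3\cdot4^n-2n-1$, while $\phi$ has to change there by only $2n+1$. Put
$$\Lambda(z):=z+(\phi(z_0)-z_0)e,\qquad F_1:=\Lambda\circ\Phi.$$
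Since $e$ is in the range of $T$, formula (1) gives $F_1=I+TG_1$ with $G_1$ Lipschitz and $C^1$.

If $|y_0|\le n$, then $\Lambda(y+4^ne)=y$. Hence $H\setminus F_1(Z)$ is contained in the Borel set
$$N:=\{y \ :\ y+4^ne\notin\Phi(Z)\ \text{ for all positive integers }n\ge|y_0|\}.$$
Let $\ell$ be a normalized line. Then $s\mapsto\ell(s-4^n)+4^ne$ is also a normalized line, and (6) yields
$$\operatorname{mes}\{s\in[-n,n] \ :\ \ell(s)\in N\}\le\frac{768}{4^n-n}.$$
Letting $n\to\infty$, we see that $N$ is $e$-null.

The set $Z$ is nonempty by (6), and it has empty interior because it is $e$-null. Lemma 3.2 provides a map $F$ that satisfies (a) and equals $F_1$ on $Z$. It therefore satisfies (b) as well. □

**Remark 3.4.** The failure of the Sard theorem is not caused by the growth of $G$ at infinity. Applying Lemma 3.2 directly to $G_0$, we obtain a map $G$ with relatively compact range such that the critical values of $I+TG$ contain $\Phi(Z)$. By (6), the complement of $\Phi(Z)$ has measure at most $770$ on each line parallel to $e$. Lemma 2.2, applied to length on a longer segment in this direction, shows that $\Phi(Z)$ is not Haar null. □

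When $T$ is not compact, there may be no regular value at all.

**Theorem 3.5.** *Assume that $T$ is not compact. There are a unit vector $e$ and a Lipschitz map $G:H\to H$ with relatively compact range, of class $C^\infty$ outside the closed $e$-null set $Z=\{x:\langle x,e\rangle\in\mathbb Z\}$, such that every $y\in H$ is the image under $I+TG$ of uncountably many Clarke critical points.*

**Proof.** We use (5) with $t_j=1$. Take disjoint nondegenerate closed intervals $\Delta_0,\dots,\Delta_7$ in $]0,1[$. Choose $1$-periodic $C^\infty$ functions $\alpha,\beta$ such that $\tau\mapsto\tau+\alpha(\tau)$ maps each of these intervals onto $[0,1]$, and $\beta=d$ on $\Delta_d\cup\Delta_{d+4}$ for $d=0,1,2,3$. For every $b\in\mathbb{R}$ and $d\in\{0,1,2,3\}$, the system
$$\tau+\alpha(\tau)=b,\qquad\beta(\tau)=d\tag{11}$$
then has at least two solutions.

For $j\ge1$, the function $\chi_j(s):=\chi(2^j\operatorname{dist}(s,\mathbb Z))$ is $C^\infty$. Put
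$$K(x):=\sum_{j\ge1}\chi_j(x_0)\Big(2^{-j}\alpha(2^jx_j)\,e_j+4^{-j}\beta(2^jx_j)\,e\Big).$$
The series converges uniformly, has relatively compact range, and is locally finite outside $Z$. For each $s$, at most one of the numbers $\chi_j'(s)$ is nonzero, and $|\chi_j'|\le2^j\sup|\chi'|$. It follows that the derivatives of the partial sums are uniformly bounded, so $K$ is Lipschitz. Also, $K=TG_1$ with $G_1:=RK$.

Given $y\in H$, write $y_0=n+\sum_{j\ge1}4^{-j}d_j$ with $n\in\mathbb Z$ and $d_j\in\{0,1,2,3\}$. Let $\tau_j$ solve (11) for $b=2^jy_j$ and $d=d_j$, and put
$$x:=y+(n-y_0)e-\sum_{j\ge1}2^{-j}\alpha(\tau_j)e_j.$$
Then $x_0=n$ and $2^jx_j=\tau_j$, so $x\in Z$ and $x+K(x)=y$. There are uncountably many choices of $(\tau_j)$, and they give distinct points $x$. Lemma 3.2 completes the proof. □

The last example shows that "Haar null" cannot be strengthened to "Aronszajn null" in Theorem 1.1 (ii), even for operators of rank one. It uses a known device, going back to Bogachev, of bending a Hilbert cube by a strictly convex function.

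**Example 3.6.** Let $T\ne0$ and let $e$ be a unit vector in its range. Take an orthonormal basis $(b_j)$ with $\langle e,b_j\rangle\ne0$ for all $j$, and put
$$C:=\{y \ :\ |\langle y,b_j\rangle|\le2^{-j}|\langle e,b_j\rangle|\ \text{ for all }j\}.$$
This compact cube is not Aronszajn null, by the Fubini theorem for the product of the normalized Lebesgue measures on its edges. Its linear span does not contain $e$.

The function $\omega(y):=\frac12\sqrt{1+\|y\|^2}$ is smooth, strictly convex and $\frac12$-Lipschitz. So $\Xi:=I+\omega e$ is a diffeomorphism, and $\Xi^{-1}=I-(\omega\circ\Xi^{-1})e$ belongs to $\mathcal F_T(H)$. Since $e\notin\operatorname{span}C$ and $\omega$ is strictly convex, no three points of the compact set $Z:=\Xi(C)$ are collinear. In particular, $Z$ is Aronszajn null. Lemma 3.2, applied to $\Xi^{-1}$, gives a map in $\mathcal F_T(H)$ that is $C^\infty$ outside $Z$ and whose Clarke critical values contain $C$. □

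## 4. Versions of the Sard theorem for Hilbert–Schmidt and compact operators

We now show that the assumptions on $T$ in Theorems 3.1 and 3.5 cannot be relaxed. This will complete the proof of Theorem 1.1.

**Theorem 4.1.** *Let $F\in\mathcal F_T(\Omega)$ be essentially smooth.*

(i) *If $T$ is Hilbert–Schmidt, then $F(\operatorname{Cri}_CF)$ is Haar null.*

(ii) *If $T$ is compact, then $F(\operatorname{Cri}_CF)$ is meager.*

Two auxiliary results are needed. The first is a form of Lusin's Condition (N), proved by the method of [17, 11, 23]. By Proposition 3.3 (ii), it is false for every $T$ that is not Hilbert–Schmidt.

**Proposition 4.2.** *Let $T$ be Hilbert–Schmidt and let $G:H\to H$ be bounded and Lipschitz. Then $F=I+TG$ maps Borel Haar null sets to Haar null sets.*

**Proof.** Take an orthonormal basis $(e_j)_{j\ge1}$ of eigenvectors of $TT^*$. Put $\sigma_j:=\|T^*e_j\|+2^{-j}$ and define $S$ by $Se_j=\sigma_je_j$. Then $\sum\sigma_j^2<\infty$. The vectors $T^*e_j/\sigma_j$ are orthogonal and have norm at most $1$, so the Bessel inequality gives $T=SR$ with $\|R\|\le1$. Replacing $G$ by $RG$, we may assume that $T=S$.

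Let $\gamma$ be the law of $\sum\sigma_j\xi_je_j$, where the $\xi_j$ are independent standard Gaussian variables. We first prove that $F$ maps $\gamma$-null sets to $\gamma$-null sets.

Let $L:=\operatorname{Lip}G$ and $M:=\sup\|G\|$. Choose $n\geq 1$ with $L(\sum_{j>n}\sigma_j^2)^{1/2}\le1/3$. Lemma 2.5, with $V=\operatorname{span}\{e_1,\dots,e_n\}$, gives $F=\Psi\circ\Phi$ with $\Phi=I+QSG$. We have $\Phi^{-1}=I+QSU$, where $U:=-G\circ\Phi^{-1}$ is bounded by $M$ and is $\frac32L$-Lipschitz. For $m>n$, put
$$\Theta_m(x):=x+\sum_{n<j\le m}\sigma_j\langle U(x),e_j\rangle e_j.$$

Fix all coordinates of $x$ except $\xi_j=\langle x,e_j\rangle/\sigma_j$ for $n<j\le m$. In these $d=m-n$ variables, $\Theta_m$ becomes a map $\theta(\xi)=\xi+u(\xi)$ of $\mathbb{R}^d$, where $u$ is Lipschitz, $|u|\le M$ and $|\partial u/\partial\xi_j|\le\frac32L\sigma_j$. Hence the Hilbert–Schmidt norm of $u'$ is at most $1/2$ a.e., and $\theta$ is a bi-Lipschitz bijection.

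Let $\gamma_d$ be the standard Gaussian measure on $\mathbb{R}^d$. For Borel sets $E$, a change of variables gives
$$\gamma_d(E)=\int_{\theta^{-1}(E)}\exp(-h)\,d\gamma_d,\qquad h:=\langle\xi,u\rangle+\tfrac12|u|^2-\log\det(I+u').\tag{12}$$
Integration by parts gives $\int\langle\xi,u\rangle\,d\gamma_d=\int\operatorname{tr}u'\,d\gamma_d$. Moreover,
$$|\operatorname{tr}u'-\log\det(I+u')|\le\sum_{k\ge2}\frac{\|u'\|_{HS}^k}{k}\le\frac14.$$
Thus $\int h\,d\gamma_d\le M^2/2+1/4$. The negative part of $h$ is at most $\exp(-h)$, whose integral is $1$. So the integral of the positive part is at most $c:=M^2/2+2$. Splitting $\theta^{-1}(E)$ according to whether $h>r$ and using (12), we get
$$\gamma_d(\theta^{-1}(E))\le c/r+\exp(r)\,\gamma_d(E)\qquad(r>0).$$

Integration over the fixed coordinates gives the same inequality for $\Theta_m$ and $\gamma$. Since $\Theta_m\to\Phi^{-1}$ pointwise, the Fatou lemma yields
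$$\gamma(\Phi(O))\le c/r+\exp(r)\,\gamma(O)$$
for every open $O\subset H$. By outer regularity, and letting $r\to\infty$, we conclude that $\Phi$ preserves $\gamma$-null sets. So does $\Psi$, by the Fubini theorem, because it is a Lipschitz self-map of each coset of $V$. Hence so does $F$.

The same conclusion holds for each map $x\mapsto F(x+b)-b$. Therefore
$$\gamma(N-b)=0\ \Longrightarrow\ \gamma(F(N)-b)=0\qquad(b\in H).\tag{13}$$
Now let $N$ be a Borel set all of whose translates are null for a Borel probability measure $\mu$. For every $a\in H$, the Fubini theorem gives $\gamma(N-a-w)=0$ for $\mu$-a.e. $w$. By (13), the analytic set $F(N)$ satisfies $(\mu*\gamma)(F(N)-a)=0$. Thus it is Haar null. □

**Proposition 4.3.** *Let $T$ be compact, $G:H\to H$ bounded and Lipschitz, and $F=I+TG$. If $C\subset H$ is closed and $C\setminus\operatorname{Deg}F$ is Haar null, then $F(C)$ is nowhere dense.*

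**Proof.** Since $TG$ has relatively compact range, $F$ maps closed sets to closed sets. So we only have to show that $F(C)$ has empty interior.

Cut each set $C\cap E_k$, see (2), into countably many closed pieces of diameter less than $1/k$. This represents $C\setminus\operatorname{Deg}F$ as a countable union of closed Haar null sets $Z_i$, on each of which $F$ is bi-Lipschitz. Put $W_i:=F(Z_i)$. Let $\mathcal X$ be the Banach space of bounded Lipschitz maps $\rho:H\to H$, with the norm $\max\{\sup\|\rho\|,\operatorname{Lip}\rho\}$.

*Step 1. For each $i$, there are arbitrarily small $g\in\mathcal X$ such that $(I-g)(W_i)$ is Haar null.*

By the Kirszbraun theorem [2, Chapter 1], the Lipschitz map $G\circ(F|_{Z_i})^{-1}:W_i\to H$ has a Lipschitz extension $\widehat G$ to $H$. Composing with the projection onto a large ball, we may assume that $\widehat G\in\mathcal X$. Let $T_0$ be an operator of finite rank close to $T$, and put $g:=(T-T_0)\widehat G$. Then
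$$(I-g)(W_i)=(I+T_0G)(Z_i),$$
and this set is Haar null by Proposition 4.2.

*Step 2. Choice of a slice.* Suppose that $F(C)$ contains a ball $\mathbb B(y,2r)$. Choose $V$ and $Q$ as in Lemma 2.5 with $\operatorname{Lip}(QTG)\le1/2$, and put $D:=(y+V)\cap\mathbb B(y,r)$. Let $\mathcal U$ be the open ball in $\mathcal X$ with center $0$ and radius $\min\{r,\ 1/2,\ 1/(4\operatorname{Lip}F)\}$. For $\rho\in\mathcal U$, define
$$m_i(\rho):=\operatorname{mes}\{u\in D \ :\ u+\rho(u)\in W_i\}.$$
Since $W_i$ is closed, the Fatou lemma shows that $m_i$ is upper semicontinuous. Hence $\{m_i=0\}$ is a $G_\delta$ set.

We show that it is dense in $\mathcal U$. Let $\rho\in\mathcal U$ and $0<\eta<1/2$, and take $g$ from Step 1 with $\|g\|_{\mathcal X}\le\eta$. Apply Lemma 2.2 to the image under $I+\rho$ of Lebesgue measure on $D$. It gives $w$ with $\|w\|\le\eta$ such that
$$u+\rho(u)+w\notin(I-g)(W_i)\qquad\text{for a.e. }u\in D.$$
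Define $\tilde\rho$ by $I+\tilde\rho=(I-g)^{-1}\circ(I+\rho+w)$. Then $\operatorname{Lip}(I+\tilde\rho)\le3$ and $\tilde\rho-\rho=w+g\circ(I+\tilde\rho)$, so $\|\tilde\rho-\rho\|_{\mathcal X}\le4\eta$. For small $\eta$ we have $\tilde\rho\in\mathcal U$, and $m_i(\tilde\rho)=0$ by the choice of $w$.

By the Baire theorem, there is $\rho\in\mathcal U$ with $m_i(\rho)=0$ for all $i$.

*Step 3. Conclusion.* Put $\widetilde F:=(I+\rho)^{-1}\circ F$. Then $\operatorname{Deg}\widetilde F=\operatorname{Deg}F$, and $\widetilde F-F=-\rho\circ\widetilde F$ has Lipschitz constant less than $1/2$. So Lemma 2.5 applies to $\widetilde F$. It shows that $u+\rho(u)\notin F(\operatorname{Deg}F)$ for a.e. $u\in D$. Together with Step 2, this gives $u+\rho(u)\notin F(C)$ for a.e. $u\in D$. But $(I+\rho)(D)\subset\mathbb B(y,2r)\subset F(C)$, a contradiction. □

**Proof of Theorem 4.1.** In both cases $T$ is compact. It suffices to consider $F(C)$, where $C=B\cap\operatorname{Cri}_CF$ and $B$ is one of the balls in Remark 2.6. By Lemma 2.4 (a), $C$ is closed. By Lemma 2.4 (c) and essential smoothness, the Borel set $C\setminus\operatorname{Deg}F$ is Haar null. Localization changes neither this set nor $F|_C$, so we may assume that $G$ is bounded and Lipschitz on $H$.

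Assertion (ii) now follows from Proposition 4.3. For (i), the set $F(C\setminus\operatorname{Deg}F)$ is Haar null by Proposition 4.2, and $F(\operatorname{Deg}F)$ is Haar null by Remark 2.6. □

## 5. Some applications to continuous selections and nonsmooth equations

### 5.1. Continuous selections

Theorem 4.1 extends to the finite selections considered in [8, Theorem 4.1].

**Proposition 5.1.** *Let $F_1,\dots,F_m\in\mathcal F_T(\Omega)$ be essentially smooth, and let $F:\Omega\to H$ be continuous with $F(x)\in\{F_1(x),\dots,F_m(x)\}$ for all $x$. Then $F$ belongs to $\mathcal F_T(\Omega)$ and is essentially smooth. Hence its Clarke critical values are Haar null if $T$ is Hilbert–Schmidt, and meager if $T$ is compact.*

**Proof.** Write $F_i=I+TG_i$, where we may assume that $G_i$ takes its values in $(\ker T)^\perp$. Let $J(x):=\{i:F_i(x)=F(x)\}$. By continuity, $J(u)\subset J(x)$ for $u$ near $x$. The value $G(x):=G_i(x)$ does not depend on $i\in J(x)$, and $F=I+TG$.

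On an open ball where all $G_i$ are $L$-Lipschitz, each point $x$ satisfies $\|G(u)-G(x)\|\le L\|u-x\|$ for $u$ near $x$. Chaining along segments shows that $G$ is $L$-Lipschitz on this ball. Thus $F\in\mathcal F_T(\Omega)$.

Let $(b_k)$ be an orthonormal basis. Each Borel set
$$\{x\in D_{F_i}\cap D_{F_j} \ :\ F_i(x)=F_j(x),\ F_i'(x)b_k\ne F_j'(x)b_k\}$$
has only isolated points on lines parallel to $b_k$, so it is Haar null. Therefore, for $x$ outside a Haar null set, there is an operator $A$ with $\partial F_i(x)=\{A\}$ for all $i\in J(x)$.

Fix such an $x$, a small $\delta>0$, a point $u\in D_F$ with $\|u-x\|<\delta$, and $v\in H$. Some index $i$ belongs to $J(u+t_kv)$ along a sequence $t_k\downarrow0$. Then $i\in J(u)\subset J(x)$, and (3) gives $F'(u)v\in\partial_\delta F_i(x)v$. It follows that $F'(u)\to A$ in WOT as $u\to x$ within $D_F$. Hence $\partial F(x)=\{A\}$. □

### 5.2. Nonsmooth equations

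Consider the equation
$$x+TG(x)=y,\qquad x\in\Omega.\tag{14}$$
We call $y$ *stable* if each solution has an open neighborhood that $F=I+TG$ maps onto an open set in a bi-Lipschitz way. In that case (14) has finitely many solutions in every compact subset of $\Omega$, and each solution persists as a Lipschitz function of $y$.

**Proposition 5.2.** *Let $T$ be compact. If $F\in\mathcal F_T(\Omega)$ is essentially smooth, then the unstable right-hand sides of* (14) *form a meager set. This set is also Haar null if $T$ is Hilbert–Schmidt. If $T$ is not Hilbert–Schmidt, there is an essentially smooth $F\in\mathcal F_T(H)$ whose stable right-hand sides form an Aronszajn null set.*

**Proof.** Let $y$ be a Clarke regular value. By Lemma 2.4 (b), $F$ is bi-Lipschitz on a small open ball around each solution. Schauder's theorem on invariance of domain states that an injective compact perturbation of the identity maps open sets to open sets, see [6, Chapter 2]. Hence $y$ is stable, and Theorem 4.1 applies. For the map of Theorem 3.1, no point of $F(Z)$ is stable. □

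**Example 5.3.** Let $D\subset\mathbb{R}^d$ be a bounded smooth domain, $H=L^2(D)$, and $T=(-\Delta)^{-1}$ the Green operator of the Dirichlet problem. By Weyl's law, its $j$th eigenvalue is of order $j^{-2/d}$. So $T$ is always compact, and it is Hilbert–Schmidt exactly when $d\le3$.

For an essentially smooth equation $u+(-\Delta)^{-1}G(u)=y$, the stable right-hand sides are therefore residual in every dimension. For $d\le3$ their complement is also Haar null. For $d\ge4$ there is a Lipschitz map $G$, of class $C^1$ outside a closed Aronszajn null set, for which $y$ is almost surely unstable under every nondegenerate Gaussian law. This $G$ is nonlocal, and we do not claim that it can be taken to be a superposition operator. □
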